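# Distributed EM on large sensor lattices escapes a trap of centralized EM: scalar estimation with faulty transducers at high SNR

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a scalar by a network in which each node holds one noisy measurement and an unknown fraction of the transducers report only noise. Distributed Expectation-Maximization (EM) schemes for this problem are designed to imitate centralized EM. We show that one of them can succeed where centralized EM fails. At high signal-to-noise ratio (SNR), with fault probability at least 1/3, centralized EM started with enough confidence in the sensors declares all of them healthy and is inconsistent. We then consider the unmodified diffusion-averaging distributed EM algorithm on a periodic lattice, such as a planar grid. For every fault probability in (0,1), if the SNR and the stepsize constant are large enough, all nodes converge to the global maximum likelihood estimate with probability tending to one as the lattice grows. This holds simultaneously for all initial soft classifications bounded away from 0 and 1. The proof shows that a chance cluster of healthy sensors becomes correctly classified and then converts the rest of the network. The thresholds on SNR, stepsize and network size are not explicit.

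*Keywords:* Diffusion strategies, distributed estimation, expectation-maximization, global convergence, reaction-diffusion equations, spatial coupling.

## 1. Introduction

A sensor whose transducer has failed may go on reporting noise, so a network must decide which readings to trust while it estimates the quantity of interest. Zhou et al. [2] proposed a distributed scheme based on hard decisions. Silva Pereira, López-Valcarce and Pagès-Zamora [1, 3] used the soft decisions of EM instead. In their diffusion-averaging distributed EM (DA-DEM) algorithm [1], neighbors average sufficient statistics once per iteration, and neither the fault probability nor the noise variance is known. They proved that the nodes reach consensus and that linearly stable fixed points of centralized EM are locally attractive for DA-DEM. This leaves open which fixed point the network selects.

Other analyses of distributed EM and related schemes establish convergence to a local solution [4, 5], or compare the result with the centralized estimator [6]. For centralized EM with known variance, there are global guarantees for symmetric mixtures of two regressions [7, 8] and, at the population level, for univariate Gaussian mixtures with all means and weights free [9]. Bad local maxima occur in other mixtures [10]. These results do not cover the fault model, in which one mean is pinned at zero and the variance is unknown.

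We show that the communication graph can decide whether EM finds the maximum likelihood (ML) estimate, and that a sparse graph can be the better one. The results concern the scalar, unit-gain model of [2, 3] at sufficiently high SNR. They hold with probability tending to one as the network grows.

* Centralized EM, and DA-DEM on the complete graph, have an inconsistent attractor whenever the fault probability is at least 1/3. If it is at least 5/6, the initialization prescribed in [1] leads to that attractor (Theorem 1).
* On a lattice, DA-DEM with a large enough stepsize constant converges to the global ML estimate for every fault probability in (0,1), from every initialization bounded away from hard decisions (Theorem 2).

The mechanism is related to spatial coupling in coding [11] and compressed sensing [12, 13], where a designed seed launches a decoding wave. Here the faults are i.i.d., all nodes run the same rule, and the data supply the seed. We borrow barriers for bistable equations from Aronson and Weinberger [14], rare critical droplets from bootstrap percolation [15], the passage between lattice and continuum from particle systems [16], and invariant convex sets from [17]. Two further ingredients are needed. One is a scalar comparison inequality for the two-dimensional EM map, valid at every fault probability. The other is control of the seed while the vanishing stepsize makes the averaging length diverge.

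Sec. 2 gives the model and the algorithm. Secs. 3 and 4 state the centralized and distributed results, Sec. 5 develops the convergence analysis, and Sec. 6 concludes. Longer proofs are in the appendices.

*Notation:* "W.h.p." means with probability tending to one as $N\to\infty$, all other parameters being fixed. We write $\operatorname{logit}v=\log\frac v{1-v}$. The Euclidean ball of radius $K$ about the origin is $B_K$, and a box is a product of intervals.

## 2. Problem statement

Node $i$ observes
$$y_i=a_ix_\star+w_i,\qquad i=1,\dots,N,$$
where $x_\star\ne0$, the $a_i$ are Bernoulli with mean $p_\star\in(0,1)$, the $w_i$ are $\mathcal N(0,\sigma_\star^2)$ with $\sigma_\star>0$, and all are independent. Node $i$ is *healthy* if $a_i=1$. The ML estimate maximizes
$$\prod_i\sigma^{-1}\left[p\,e^{-(y_i-x)^2/2\sigma^2}+(1-p)\,e^{-y_i^2/2\sigma^2}\right]$$
over $(x,\sigma^2,p)$. Everything below is scale equivariant, so in the proofs $x_\star=1$.

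Let $\boldsymbol W$ be a symmetric stochastic matrix, and let
$$\alpha_k=\frac{\rho}{k+\rho-1},\qquad \rho>0. \tag{1}$$
For quantities $h_{j,k}$ indexed by node and round, define
$$\langle h\rangle_{i,k}=\sum_jW_{ij}\left[(1-\alpha_k)\langle h\rangle_{j,k-1}+\alpha_kh_{j,k}\right].$$
Since $\alpha_1=1$, this is a convex combination of the $h_{j,l}$ with $l\le k$.

DA-DEM starts from weights $\varphi_{i,1}\in(0,1)$. In round $k$, node $i$ computes
$$\hat p=\langle\varphi\rangle_{i,k},\qquad \hat x=\langle\varphi y\rangle_{i,k}/\hat p,\qquad \hat\sigma^2=\langle y^2\rangle_{i,k}-\hat p\hat x^2, \tag{2}$$
$$\varphi_{i,k+1}=\left[1+\frac{1-\hat p}{\hat p}\exp\frac{\hat x^2-2\hat xy_i}{2\hat\sigma^2}\right]^{-1}. \tag{3}$$
The iteration is well defined almost surely, because $\hat\sigma^2=\langle\varphi(y-\hat x)^2+(1-\varphi)y^2\rangle>0$. It is the algorithm in Table 1 of [1] with scalar regressors equal to one. The initialization given there yields $\varphi_{i,1}=(1+e^{-1})^{-1}\approx0.731$ at every node. We call this the *default initialization*.

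## 3. Centralized EM Estimator

By the *centralized iteration* we mean (2)–(3) with $W_{ij}=1/N$, using either $\alpha_k\equiv1$ (ordinary EM) or the stepsizes (1).

**Theorem 1.** *Let $p_\star\le2/3$. There are $\sigma_0>0$ and $c_0<1$, depending on $p_\star$ and the stepsizes, such that the following holds w.h.p. when $\sigma_\star\le\sigma_0|x_\star|$.*

*(a) From every initialization with $N^{-1}\sum_i\varphi_{i,1}\ge c_0$, the centralized iteration converges to $\hat p=1$ and $\hat x=N^{-1}\sum_iy_i$.*

*(b) If $p_\star\le1/6$, it converges to the same point from the default initialization.*

The sample mean tends to $p_\star x_\star$, so this limit is inconsistent. The proof is in Appendix A.

Both theorems rest on the noiseless form of one EM step. Suppose that healthy nodes have total mass $\pi$ in the average $\langle\cdot\rangle$ and mean weight $r>0$, and that faulty nodes have mean weight $v$. Put
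$$u=1-r,\quad p=\pi r+(1-\pi)v,\quad q=1-p,\quad s=\frac{\pi r}p,\quad \omega=\frac\pi{1-\pi}.$$
Then (2) gives $\hat x=s$ and $\hat\sigma^2=\pi(1-rs)$. The new weights of faulty and healthy nodes are
$$V=\frac p{p+qe^{\delta}},\qquad R=\frac p{p+qe^{-m}},\qquad \delta=\frac{rs}{2p(1-rs)},\qquad m=\frac{r(2-s)}{2p(1-rs)}. \tag{4}$$
For $0<\pi<1$ this map extends continuously to the correct classification $(v,r)=(0,1)$, which it fixes. The trap in Theorem 1 is $(v,r)=(1,1)$.

## 4. The Distributed EM Estimator on a Lattice

**Assumption 1.** *The nodes form the torus $(\mathbb Z/n\mathbb Z)^D$, so $N=n^D$, and $W_{ij}=\nu(j-i)$. Here $\nu$ is a fixed symmetric probability distribution on $\mathbb Z^D$ whose support is finite and generates $\mathbb Z^D$, with $\nu(0)>0$ and $\max\nu\le1/5$.*

Examples are the planar grid, and the ring with two neighbors on each side, both with Metropolis weights.

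**Theorem 2.** *Let Assumption 1 hold and let $p_\star\in(0,1)$. There are $\rho_0,\sigma_0>0$, depending only on $p_\star$ and $\nu$, with the following property. Fix $\rho\ge\rho_0$ in (1), $0<\sigma_\star\le\sigma_0|x_\star|$ and $\varepsilon_0\in(0,1/2)$. Then w.h.p. the ML estimate is unique and, for every initialization in $[\varepsilon_0,1-\varepsilon_0]^N$, the DA-DEM estimates $(\hat x,\hat\sigma^2,\hat p)$ of all nodes converge to it as $k\to\infty$. The ML estimate is consistent.*

The initialization may depend on the data. For $p_\star\le2/3$, high SNR and large $\rho$, both theorems apply to any constant initial weight in $[c_0,1)$. With identical data, initialization and stepsizes, the complete graph then fails w.h.p. and the lattice succeeds. For $p_\star\le1/6$ this happens with the algorithm exactly as published.

## 5. Global Convergence Analysis

In round $k$ a node effectively averages over a distance $\lambda_k=\alpha_k^{-1/2}$, and one unit of EM time takes $1/\alpha_k$ rounds. In these units DA-DEM is close to a reaction-diffusion system, in which a large correctly classified region expands. Meanwhile $\lambda_k$ grows by a factor of about $e^{1/(2\rho)}$ per unit of time. For large $\rho$ the region keeps pace with $\lambda_k$, and so it eventually covers the network.

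### 5.1. A comparison inequality

Fix a compact interval $I\subset(0,1)$. For $\pi\in I$ define
$$E=\pi u+(1-\pi)v,\qquad \tau=\frac ur+\frac{\omega u}v,\qquad b=\frac4{5-\pi},\qquad \bar s=\min\left\{\frac{2\pi}{1+\pi},\frac12\right\}.$$
Thus $E$ is the misclassified mass. We set $\tau=0$ if $u=0$, and $\tau=\infty$ if $v=0<u$. Each set $\{\tau\le C\}=\{u\le Crv/(v+\omega r)\}$ is closed and convex, since $rv/(v+\omega r)$ is concave. Write $E^+$ and $\tau^+$ for the values at $(V,R)$. Finally, let
$$f(v)=\begin{cases}\dfrac{10v(1-2v)(1-3v)}{5-9v+70v^2},&0\le v\le\frac13,\\[2mm] 0,&\frac13\le v\le\frac12,\\[1mm] -\frac12(1-v)(2v-1),&\frac12\le v\le1.\end{cases}$$

**Lemma 1.** *There are $c,\eta_1>0$ such that for all $\pi\in I$:*

*(a) $R\ge(1+c)\min\{r,b\}$.*

*(b) On $\{r\ge b\}$, $\tau^+$ is bounded and $\tau^+\le0.96\max\{\tau,3/5\}$.*

*(c) If $r\ge b$ and $\tau\le3/5$, then $v-V\ge\bar sf(v)$. Moreover, $\int_0^1f>0$.*

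*(d) If $E\le\eta_1$, then $r>0$ and $E^+\le E/2$.*

The proof is in Appendix B. The negative part of $f$ reflects the trap. The positive integral is the reason why the correct classification advances when the two states meet in space.

### 5.2. Spreading

Let $\mathcal G(\xi,t)=e^{-t}(4\pi t)^{-D/2}e^{-|\xi|^2/4t}\,\mathbf 1_{t>0}$, where in this formula only $\pi$ is the circle constant. This is a probability density on $\mathbb R^D\times\mathbb R$.

A *flow of density $\pi$* is a pair $(v,r)=\mathcal G*(S_0,S_1)$ on $\mathbb R^D\times\mathbb R$, with measurable sources $S_0,S_1\in[0,1]$ that equal $V,R$ wherever $r>0$. By interior parabolic regularity, a flow is a strong solution of
$$\partial_tv=\Delta v+S_0-v,\qquad \partial_tr=\Delta r+S_1-r.$$

**Lemma 2.** *There are $\eta_0,K>0$ with the following property. For every $\eta>0$ there is $T$ such that any flow with $\pi\in I$ and $E(\cdot,0)\le\eta_0$ on $B_K$ satisfies $E(\cdot,T)\le\eta$ on $B_{3K}$.*

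Nothing is assumed outside $B_K$. The proof is in Appendix C.

We view a run on the torus as a run on $\mathbb Z^D$ with periodic data. Let $\boldsymbol A$ be a linear map under which $\nu$ has covariance twice the identity, and put $E_{i,k}=\langle|\varphi-a|\rangle_{i,k}$. Call the data *$(\varepsilon,\pi)$-regular at scale $\lambda$* if
$$\Big|\sum_{j\in Q}(a_j-\pi)\Big|\le\varepsilon\lambda^D\quad\text{for all boxes }Q\subset[-\lambda/\varepsilon,\lambda/\varepsilon]^D, \tag{5}$$
$$\sum_{\|j\|_\infty\le J}w_j^2\le\varepsilon J^D\quad\text{for all }J\ge\lambda. \tag{6}$$

**Lemma 3.** *Take a sequence of runs on $\mathbb Z^D$ with arbitrary initializations, each with a marked round $k$. Suppose that $\rho\to\infty$, $\alpha_k\to0$, and the data are $(\varepsilon,\pi')$-regular at scale $\lambda_k$, with $\varepsilon\to0$ and $\pi'\to\pi\in(0,1)$. In the coordinates $\xi=\boldsymbol Ai/\lambda_k$ and $t=\alpha_k(l-k)$, a subsequence of*
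$$\left(\frac{\langle(1-a)\varphi\rangle_{i,l}}{1-\pi},\ \frac{\langle a\varphi\rangle_{i,l}}{\pi}\right)$$
*converges locally uniformly to a flow of density $\pi$.*

The proof is in Appendix D.

### 5.3. Nucleation and capture

Choose an integer $M$, larger than the diameter of the support of $\nu$, such that $\pi_1=1-M^{-D}\ge\max\{0.9,p_\star\}$. From now on $I=[p_\star,\pi_1]$. In the *reference configuration* there is no noise and the faulty nodes are exactly those of $(M\mathbb Z)^D$.

**Lemma 4.** *For every $\eta>0$ there is $\rho_1$ such that, for all $\rho\ge\rho_1$ and $\varepsilon_0\in(0,1/2)$, the reference configuration satisfies $\sup_iE_{i,k}\le\eta$ for all large $k$, uniformly over initial weights in $[\varepsilon_0,1-\varepsilon_0]$.*

**Lemma 5.** *There are $\eta_\star,\sigma_1>0$, depending only on $p_\star$, such that for $0<\sigma_\star\le\sigma_1$ the ML estimate is consistent and the following holds w.h.p. The ML estimate is unique, and every run on the torus with $\max_iE_{i,k}\le\eta_\star$ for infinitely many $k$ converges to it at all nodes.*

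These lemmas are proved in Appendices E and F.

### 5.4. Proof of Theorem 2

Let $\eta=\min\{\eta_0,\eta_\star\}$, and take $T$ from Lemma 2 for the target $\eta/2$. Call round $k$ *good* if $E_{i,k}\le\eta$ whenever $|\boldsymbol Ai|\le K\lambda_k$.

*Step 1: good rounds recur.* We claim that there is $\varepsilon>0$ with the following property. Suppose that $\rho\ge1/\varepsilon$, $\alpha_k\le\varepsilon$, and the data are $(\varepsilon,\pi)$-regular at scale $\lambda_k$ for some $\pi\in I$. If round $k$ is good, then so is $k'=k+\lceil T/\alpha_k\rceil$.

Otherwise, take counterexamples with $\varepsilon\to0$. Since $\lambda_{k'}^2=\lambda_k^2+(k'-k)/\rho$, we have $\lambda_{k'}/\lambda_k\to1$. Lemma 3 gives a flow with $E(\cdot,0)\le\eta$ on $B_K$ and $E(\cdot,T)\ge\eta$ somewhere in $B_{2K}$. This contradicts Lemma 2.

Choose $\rho_0\ge1/\varepsilon$ so that Lemma 4 applies with target $\eta/2$. Choose $\sigma_0\le\sigma_1$ with $2\cdot6^D\sigma_0^2\le\varepsilon$. Now fix $\rho,\sigma_\star,\varepsilon_0$ as in the theorem.

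*Step 2: seeds.* Take $k_0$ so large that $\alpha_{k_0}\le\varepsilon$ and Lemma 4 applies in round $k_0$. Whether that round is good is determined by finitely many continuous functions of finitely many observations and initial weights. By compactness there are $J_0$ and $w_0>0$ such that round $k_0$ is good, for every admissible initialization, under the following *core condition*: for $\|j\|_\infty\le J_0$, the $a_j$ agree with the reference configuration and $|w_j|\le w_0$.

Call the origin a *seed* if the core condition holds and, for each $k\ge k_0$, the data are $(\varepsilon,\pi)$-regular at scale $\lambda_k$ for some $\pi\in I$. The density $\pi$ may depend on $k$. Seeds at other nodes are defined by translation.

For i.i.d. data on $\mathbb Z^D$ and large $k_0$, the origin is a seed with probability $P_0>0$. To see this, impose the core condition, and draw the remaining $a_j$ independently with means $\Pi(\|j\|_\infty)$, where
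$$\Pi(J)=\max\{p_\star,\ \pi_1-\varsigma\log_+(J/J_0)\}.$$
This changes the law at finitely many nodes, so the new law is absolutely continuous with respect to the original one.

We check (5) at scale $\lambda$ with $\pi=\Pi(\lambda)$, by splitting the sum into four parts.

* Nodes with $\|j\|_\infty\le\varepsilon'\lambda$ contribute at most $\varepsilon\lambda^D/4$, for small $\varepsilon'$ and large $\lambda$.
* On the rest of the box, $\Pi$ varies by at most $\varsigma\log(1/\varepsilon\varepsilon')$. For small $\varsigma$ this contributes at most $\varepsilon\lambda^D/4$.
* The periodic core has discrepancy $O(\lambda^{D-1})$.
* By Hoeffding's inequality and a union bound over boxes, the random fluctuation exceeds $\varepsilon\lambda^D/4$ with probability at most $C\lambda^{2D}e^{-\lambda^D/C}$.

These bounds are uniform in $J_0$, and the last is summable over the scales $\lambda_k$. Condition (6) follows in the same way from a Chernoff bound. Hence, for large $k_0$, the origin is a seed with probability at least $1/2$ under the new law, and so $P_0>0$.

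*Step 3: a large torus contains a seed.* Call a node a *$J_1$-seed* if it satisfies the seed conditions restricted to $\lambda_k\le J_1$ in (5) and $J\le J_1$ in (6). This is a local event with probability at least $P_0$ for large $n$. By Chebyshev's inequality, w.h.p. there are at least $P_0N/2$ such nodes.

Let $\vartheta(J_1,n)$ be the probability that the periodic data violate (5) with $\pi=p_\star$ at some $\lambda_k>J_1$, or violate (6) at some $J>J_1$. Then
$$\lim_{J_1\to\infty}\limsup_{n\to\infty}\vartheta(J_1,n)=0.$$
For cubes that fit within one period, this follows from the bounds of Step 2. A larger cube of radius $J$ meets at most $(6J/n)^D$ periods. W.h.p., all boxes within one period have discrepancy $o(n^D)$, and a period has noise energy at most $2\sigma_\star^2n^D$. This covers the larger cubes.

By Markov's inequality, the probability that no seed exists is at most $2\vartheta(J_1,n)/P_0+o(1)$. Letting $J_1\to\infty$ shows that it tends to zero.

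*Step 4.* Place the origin at a seed. By Steps 1 and 2, every admissible initialization has infinitely many good rounds. Since $\lambda_k\to\infty$, the balls in the definition of a good round eventually cover the torus. Lemma 5 completes the proof. ∎

## 6. Conclusion

For scalar estimation with faulty transducers at high SNR, centralized EM is not a performance ceiling for its distributed version. With a large stepsize constant, DA-DEM on a large lattice reaches the global ML estimate even from initializations that trap the same iteration on the complete graph.

The comparison is between these iterations: a fusion center could also try other starting points. The seeds used in the proof are very rare, so the argument gives no practical estimate of the network size needed. Such an estimate remains open, as do small $\rho$, low SNR and general regressors.

## Appendix A. Proof of Theorem 1

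(a) Let $\hat q=1-\hat p$. By Cauchy–Schwarz, $|\langle\varphi y\rangle-\langle y\rangle|\le(\hat q\langle y^2\rangle)^{1/2}$. So if $\hat q$ and $\sigma_\star$ are small, then w.h.p. $(\hat x,\hat\sigma^2)$ lies in any prescribed neighborhood $\mathcal U$ of $(p_\star,p_\star(1-p_\star))$. The next weights then satisfy
$$1-\varphi_j\le\frac{\hat q}{\hat p}H(y_j),\qquad H(y)=\sup_{\mathcal U}\exp\frac{x^2-2xy}{2\sigma^2}.$$
As $\mathcal U$ shrinks and $\sigma_\star\to0$,
$$\mathbb EH(y)\to(1-p_\star)e^\delta+p_\star e^{-1-\delta},\qquad \delta=\frac{p_\star}{2(1-p_\star)}\le1.$$
This limit is below one exactly when $(e^\delta-1)/\delta+2e^{-1-\delta}<2$. The left side is convex, and is below $1.74$ at $\delta=0$ and below $1.99$ at $\delta=1$.

By the law of large numbers, there are therefore $c_0<1$ and $c'>0$ such that, w.h.p., $\hat q_k\le1-c_0$ implies $\hat q_{k+1}\le(1-c'\alpha_{k+1})\hat q_k$. Since $\sum\alpha_k=\infty$, we get $\hat q_k\to0$, which proves (a).

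(b) Consider first the map (4) with $\pi=p_\star\le1/6$. The default initialization lies in the convex set
$$\mathcal S=\{q\le0.27,\ q/4\le u\le q\}.$$
On $\mathcal S$, the ratio $\zeta=r/p$ satisfies $p\le3/(4\zeta-1)$ and $1\le\zeta\le1.28$. Since $s=\pi\zeta$, we have $\zeta\le m\le1.14\zeta$.

The new value of $q$ is given by
$$\frac{q^+}q=\frac\pi{q+pe^m}+\frac{1-\pi}{q+pe^{-\delta}}.$$
This ratio is below one exactly when
$$\pi\Big(q+\frac1{e^\delta-1}\Big)-(1-\pi)\Big(p+\frac1{e^m-1}\Big)>0.$$
Use $(e^\delta-1)^{-1}\ge1/\delta-1/2$ and $\pi/\delta=2/\zeta^2-2\pi p$. The left side is then at least
$$\frac2{\zeta^2}-\frac{3(1+2\pi)}{4\zeta-1}+\frac\pi2-\frac{1-\pi}{e^\zeta-1}.$$
The derivative of this expression in $\zeta$ is at most $-4/\zeta^3+25/(9\zeta^2)<0$. At $\zeta=1.28$ the expression is affine in $\pi$, and exceeds $0.1$ at $\pi=0$ and $0.01$ at $\pi=1/6$. By compactness, $q^+/q$ is bounded away from one on $\mathcal S$.

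Also $e^m\le e^{1.14\zeta}\le4\zeta$, so $1-R=q/(q+pe^m)\ge q/4\ge q^+/4$. Since $R\ge V$, we have $1-R\le q^+$. Thus $\mathcal S$ is invariant, also under damped steps, and $q\to0$.

In particular, $q<(1-c_0)/2$ after finitely many rounds. By continuity and the uniform law of large numbers, for small $\sigma_\star$ the actual iteration has $\hat q<1-c_0$ in that round w.h.p. The argument for (a) now applies. ∎

## Appendix B. Proof of Lemma 1

We repeatedly use
$$\tau(1-s)=\frac ur,\qquad \frac1{1+\tau}=\frac{r(1-s)}{1-rs},\qquad \frac1p=\frac{1-s}v+\frac sr,$$
valid for $v>0$. Note also that $r\ge b$ means $u/r\le(1-\pi)/4$.

**(a)** We have $pm=r(1-s/2)/(1-rs)$ with $s\in[\pi r,1]$. This decreases in $s$ if $r\le1/2$, and increases if $r\ge1/2$. Hence $m\ge\mu/p$, where
$$\mu=\frac r{2u}\quad(r\le\tfrac12),\qquad \mu=\frac{r(1-\pi r/2)}{1-\pi r^2}\quad(r\ge\tfrac12).$$
Minimizing $(p/q)e^{\mu/p}$ over $p$ gives
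$$\frac R{1-R}\ge\mu e^{1+\mu}. \tag{B.1}$$
We claim that $\mu e^{1+\mu}>r/u$ for $0<r\le b$. For $r\le1/2$ this follows from $e>2$. For $1/2\le r\le4/5$ it follows from $\mu\ge r$ and $ue^{1+r}\ge e^{1.8}/5>1$.

For $4/5\le r\le b$, put $a=5u\in(0,1]$. Then $\pi r\ge1-a$, so
$$\mu\ge\frac ru\cdot\frac{1+a}{2(6-a)}\ge0.4+\frac{0.4}a.$$
It remains to note that
$$(1+a)e^{1+\mu}\ge4(1+a)\Big(1+\frac{0.4}a+\frac{0.08}{a^2}\Big)\ge6.24+4a+\frac{1.6}a>2(6-a),$$
because $6a+1.6/a>6$. This proves the claim.

Thus (B.1) reads $R\ge G(r)$, where $G$ is increasing and $G(r)/r>1$ on $(0,b]$. The ratio $G(r)/r$ is continuous in $(\pi,r)$ and tends to $e/2$ as $r\to0$. Compactness gives (a).

**(b)** At $(v,r)=(0,1)$ we have $\tau^+=0$. Elsewhere put $z=q/p$, $\Omega=\omega z$, $\theta=1/(1+\tau)$ and $d=m-\delta=\theta(1+z)$. From (4),
$$\tau^+\le ze^{-m}+\Omega e^{-m}(1+ze^\delta)\le\max\{1,\Omega\}\,ze^{-d}+\Omega(1+z)e^{-m}.$$
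The second step uses $e^{-\delta}+\Omega\le\max\{1,\Omega\}+\Omega e^{-\delta}$. Since $p\ge\pi b$, it follows that $\tau^+$ is bounded.

Next,
$$\Omega=\frac sr(1-v+\omega u)\le s\Big(1+\frac u{r(1-\pi)}\Big)\le\frac{5s}4.$$
If $\tau\le1$, then $\omega u\le v$, and so $\Omega\le s/r=s(1+\tau(1-s))\le1$.

We also have $\theta ze^{-d}\le e^{-1-\theta}$. Using $me^{-m}\le1/e$,
$$\Omega\,de^{-m}\le\frac5{4e}\cdot\frac{2s(1-s)}{2-s}\le\frac{5(6-4\sqrt2)}{4e}<0.16.$$
Therefore
$$\theta\tau^+\le\max\{1,\Omega\}e^{-1-\theta}+0.16.$$
By convexity, the following two inequalities need checking only at the endpoints, where they hold:
$$\tfrac54e^{-1-\theta}+0.16\le0.96(1-\theta)\ \text{ on }[0,\tfrac12],\qquad e^{-1-\theta}+0.16\le0.96(1-\theta)\ \text{ on }[\tfrac12,\tfrac58].$$
Since $\theta\tau=1-\theta$, they prove (b) for $3/5\le\tau<\infty$. For $\tau\le3/5$, use the fact that $(e^{-1-\theta}+0.16)/\theta$ decreases in $\theta$.

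**(c)** The cases $v=0$ and $v=1$ are immediate. Otherwise put $o=v/(1-v)$ and $\ell=\operatorname{logit}V-\operatorname{logit}v$. The identities above give
$$\ell=-\log(1-s)-\log(1+s\tau o)-\frac s{2v(1+\tau)}-\frac{s^2}{2(1-rs)}.$$
Let $Z$ be the value of this expression when $v$ is replaced by $1/2$, with $s,r,\tau$ unchanged. Put
$$s'=s(1-u/r)\in[0,rs],\qquad \kappa=s'+\frac{s'^2}{2(1-s')}+\log(1-s')\ge0.$$
Since $(1-s)(1+s\tau)=1-s'$,
$$Z+\kappa\le-\frac{su}r+\frac{su}{1-rs}-\frac{s^2-s'^2}{2(1-rs)}=-\frac{su^2}{r(1-rs)}\Big(1+s-\frac s{2r}\Big)\le0.$$
Consequently,
$$\ell\le-\kappa+\frac{s(2v-1)}{2v(1+\tau)}+\log\frac{1+s\tau}{1+s\tau o}. \tag{B.2}$$

*Case $v\ge1/2$.* Here (B.2) gives $\ell\le\frac{2v-1}v(\frac s2-\kappa)$, and $s\le2\pi/(1+\pi)$. Moreover,
$$\frac s2-\kappa=\frac{su}{2r}-\log(1-s')-\frac{s'}{2(1-s')}\le\frac{\pi(1-\pi)}{4(1+\pi)}+\log2-\frac12<\frac14.$$
Hence $\ell\le\bar s(2v-1)/(2v)$. The logistic function is concave on the positive axis, so $V-v\le\bar s(1-v)(2v-1)/2$.

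For $v\le1/2$, applying $\log y\le y-1$ in (B.2) gives
$$\ell\le-\frac{s(1-2v)}{2v}\left[\frac1{1+\tau}-\frac{2o\tau}{1+s\tau o}\right]. \tag{B.3}$$

*Case $1/3\le v\le1/2$.* The bracket is nonnegative if $o(\tau+2\tau^2+u/r)\le1$. Insert the bounds $u/r\le(1-\pi)/4$ and $\tau\le(1-\pi)/4+\pi/(4v)$. The resulting expression is convex in $\pi$. It equals $5o/8$ at $\pi=0$ and $(2v+1)/(8v(1-v))$ at $\pi=1$. Both values are at most one, so $V\le v$.

*Case $v\le1/3$.* Since $\tau\le3/5$, the bracket is at least
$$\frac58-\frac65o\ge\frac{5(1-3v)}{8(1-v)}.$$
Let $\omega'=\min\{\omega,1/2\}$, so that $\bar s=2\omega'/(2\omega'+1)$. As $r\ge4/5$,
$$\frac s{\bar s}\ge\frac{4\omega'+2}{4\omega'+5v}\ge\frac4{2+5v}.$$
Write $P=(1-2v)(1-3v)$. Then $\ell\le-2\bar s\ell_0$, where $\ell_0=5P/[8v(1-v)(2+5v)]$. Using $e^y\ge1+y$ and $2\bar s\le1$,
$$v-V\ge2\bar s\,\frac{v(1-v)\ell_0}{1+(1-v)\ell_0}=\bar sf(v).$$

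*The integral.* The function $81vP$ is a probability density on $[0,1/3]$, with mean $3/20$ and second moment $1/36$. Under it, $5-9v+70v^2$ has mean below $5.6$. By Jensen's inequality,
$$\int_0^{1/3}f>\frac{10}{81\cdot5.6}>\frac1{48}=-\int_{1/2}^1f.$$

**(d)** We have $\hat\sigma^2=\pi u+s(1-\pi)v\le E$. As $E\to0$, also $s\to1$ and $p\to\pi$. Hence $E^+\le Ce^{-1/(4E)}$ for small $E$, uniformly on $I$. ∎

## Appendix C. Proof of Lemma 2

We begin with three tools.

*Compactness.* The family of flows with $\pi\in I$ is translation invariant and compact under locally uniform convergence. Indeed, take weak-\* limits of the sources. The convolutions with $\mathcal G$ converge locally uniformly, and continuity of (4) identifies the limiting sources where $r>0$.

*Averaging.* Each value of a flow lies in the closed convex hull of the earlier values of its sources. In particular,
$$r\ge b\ \text{ for all }t\le0\quad\Longrightarrow\quad\tau\le3/5\ \text{ for all }t\le0. \tag{C.1}$$
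To see this, note that $\sup\tau\le\sup\tau^+$ over $t\le0$, by convexity of the sublevel sets of $\tau$. By Lemma 1(b), the right side is finite and at most $0.96\max\{\sup\tau,3/5\}$.

*A moving barrier* (cf. [14]). Let $F$ be Lipschitz on $[0,\beta]$, with $F(\beta)>0$ and $\int_z^\beta F>0$ for $0\le z<\beta$. Then there are $\Lambda,\gamma>0$ with the following property. Consider a ball of radius $\Lambda$ moving with constant velocity of norm at most $\gamma$. Suppose that $z\ge0$, that $z\ge\beta$ on the ball initially, and that
$$\partial_tz\ge\Delta z+F(z)-\gamma$$
in the moving ball wherever $z<\beta$. Then $z\ge\beta$ at its center at all later times.

To prove this, choose $\gamma_0>0$ so that $F-3\gamma_0$ satisfies the same hypotheses as $F$. By conservation of energy, the solution of
$$\phi''+F(\phi)=3\gamma_0,\qquad \phi(0)=\beta,\quad\phi'(0)=0,$$
decreases to zero at some finite $\Lambda_1$. For large $\Lambda_0$, the $C^{1,1}$ function $\Phi(\xi)=\phi((|\xi|-\Lambda_0)_+)$ satisfies $\Delta\Phi+F(\Phi)\ge2\gamma_0$ on $B_{\Lambda_0+\Lambda_1}$ and vanishes on the boundary. Its translates moving at speed at most $\gamma=\gamma_0/\max\{1,\|\phi'\|_\infty\}$ are subsolutions. The parabolic comparison principle gives the claim.

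*Constants.* Choose $\eta_2<\min\{\eta_1,1\}/3$, positive, with $\int_{\eta_2}^1f>0$. We use the barrier twice:

* for $z=r/b$, with $F(z)=cz$ and $\beta=1$;
* for $z=1-v$, with $F(z)=\bar sf(1-z)$ and $\beta=1-\eta_2$.

The factor $\bar s$ only rescales space and time, and it is bounded below on $I$. So one pair $\Lambda,\gamma$ serves for both uses and all $\pi\in I$, and we may take $\gamma\le\eta_1/3$. Choose $\eta_0\le\eta_1/2$ so that $E\le2\eta_0$ implies $r\ge b$ and $v\le\eta_2$.

*Step 1.* By Lemma 1(a) and the first barrier, $r\ge b$ on the cone $\{t\ge0,\ |\xi|\le K-\Lambda+\gamma t\}$.

*Step 2.* There is $T_1$ such that, if $r\ge b$ on $(\xi+B_{T_1})\times[t-T_1,t]$, then at $(\xi,t)$
$$v-V\ge\bar sf(v)-\gamma,\qquad E\le2v+\gamma. \tag{C.2}$$
Otherwise compactness would give a flow with $r\ge b$ for all $t\le0$, at whose origin one of the inequalities $v-V\ge\bar sf(v)$ and $E\le2v$ fails. But both follow from (C.1), the first through Lemma 1(c).

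If $K\ge2\Lambda+T_1$, Step 1 shows that (C.2) holds for $t\ge T_1$ and $|\xi|\le\Lambda+\gamma(t-T_1)$.

*Step 3.* Suppose that $E(\cdot,0)\le\eta_0$ on all of $\mathbb R^D$. The sources are bounded by one, so $E\le2\eta_0$ for $0\le t\le\eta_0$. Lemma 1(d) and Duhamel's formula improve this to $E\le\eta_0$. Repeating the argument gives $E\le\eta_0$ for all $t\ge0$.

By compactness, for large $K$ the hypothesis of the lemma therefore implies $E(\cdot,T_1)\le2\eta_0$ on $B_\Lambda$. Start the second barrier there. Together with (C.2), it gives $v\le\eta_2$ and $E\le\eta_1$ on the cone $|\xi|\le\gamma(t-T_1)$.

*Step 4.* Shift a sequence of such flows by times tending to infinity. Every limit has $E\le\eta_1$ everywhere. Averaging and Lemma 1(d) give $\sup E\le\frac12\sup E$, so $E\equiv0$. By compactness, $E(\cdot,T)\to0$ on $B_{3K}$, uniformly over the flows considered. ∎

## Appendix D. Proof of Lemma 3

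The weight of node $j$ and round $l-h$ in $\langle\cdot\rangle_{i,l}$ is
$$\alpha_{l-h}\prod_{l-h<l'\le l}(1-\alpha_{l'})\ \nu^{*(h+1)}(j-i).$$
Since $1/\alpha_l=1/\alpha_k+(l-k)/\rho$, we have $\alpha_l/\alpha_k\to1$ uniformly on bounded intervals of $t$. Also $k\alpha_k\to\infty$.

By the local central limit theorem [18, Ch. 2], $\nu^{*h}$ differs from the Gaussian density of the same covariance by $o(h^{-D/2})$, uniformly on $\mathbb Z^D$. The rescaled weights therefore converge pointwise to $\mathcal G$. By Scheffé's lemma they converge in $L^1$, uniformly for bounded $t$.

Regard $(1-a)\varphi$ and $a\varphi$ as piecewise constant functions of $(\xi,t)$. By (5), $a$ converges weak-\* to $\pi$. Along a subsequence, the two functions thus have weak-\* limits $(1-\pi)S_0$ and $\pi S_1$, with $S_0,S_1\in[0,1]$. The $L^1$ convergence of the weights gives $\langle a\rangle\to\pi$ and the asserted convergence to $(v,r)=\mathcal G*(S_0,S_1)$, both locally uniformly.

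It remains to identify the sources. The total weight of ages at least $h$ is at most $(1-\alpha_l)^h$. Hence a displacement $X$ drawn from the weights satisfies $\mathbb E\|X\|_\infty^D=O(\lambda_k^D)$. For fixed $J\ge1$, (6) gives
$$\sum_{\|i\|_\infty\le J\lambda_k}\langle w^2\rangle_{i,l}\le\varepsilon\,\mathbb E(J\lambda_k+\|X\|_\infty)^D=o(\lambda_k^D).$$
Thus $w$ and $\langle w^2\rangle$ tend to zero locally in measure. By Cauchy–Schwarz, $(\langle y^2\rangle,\langle\varphi\rangle,\langle\varphi y\rangle)$ tends to $(\pi,p,\pi r)$ in the same sense.

Where $r>0$, the update (3) is continuous at these values and at $y\in\{0,1\}$. This includes $(v,r)=(0,1)$, where $\hat x\to1$, $\hat\sigma\to0$ and $\hat p\to\pi$. So $\varphi-aR-(1-a)V\to0$ locally in measure on $\{r>0\}$, and $(S_0,S_1)=(V,R)$ there. ∎

## Appendix E. Proof of Lemma 4

Each neighborhood contains at most one faulty node, so $\langle a\rangle\ge4/5$ everywhere. At a faulty node, $\langle1-a\rangle$ is an average of return probabilities of the walk on $(\mathbb Z/M\mathbb Z)^D$. These are positive and tend to $M^{-D}$, so they are at least some $c_1>0$. Each node applies (4) exactly, with its own $\pi=\langle a\rangle$.

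There is $c_2>0$, independent of $\rho$ and $\varepsilon_0$, such that
$$R\ge\min\{1.3r,c_2\}\ \text{ at healthy nodes},\qquad 1-V\ge\min\{1.3(1-v),c_2\}\ \text{ at faulty nodes}. \tag{E.1}$$
The first bound follows from (B.1), since $\mu\ge r/2$.

For the second, note that $1-V\ge q=(1-\pi)(1-v)+\pi u$. This settles the cases where $1-v$ is bounded away from zero or $\pi u\ge2(1-v)$. In the remaining case $u\to0$ as $v\to1$. Uniformly for $\pi\in[4/5,1-c_1]$, we then have
$$\frac{1-V}{1-v}\ge\frac{e^{\omega/2}}{1+\omega}-o(1)\ge\frac{e^2}5-o(1),$$
and $e^2/5>1.3$.

Let $g_k$ be the infimum of $1-|\varphi_{i,k}-a_i|$ over nodes and admissible initializations. By (E.1) and induction, $g_k\ge\min\{\varepsilon_0,c_2\}$. The quantities $r$ and $1-v$ in (E.1) are averages over earlier rounds, in which any fixed set of rounds has weight tending to zero. Hence $\liminf g_k\ge\min\{1.3\liminf g_k,c_2\}$, so $\liminf g_k\ge c_2$.

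Suppose that the lemma fails. Take counterexamples with $\rho\to\infty$, each at a sufficiently late round, and center each at an offending node. Lemma 3 gives a flow of density $\pi_1$ with $E(0,0)\ge\eta$, and with $r\ge c_2/2$ and $1-v\ge c_2/2$ everywhere.

Averaging and Lemma 1(a) give $\inf r\ge(1+c)\min\{\inf r,b\}$, so $r\ge b$. By (C.1), $\tau\le3/5$ everywhere. For $v>0$ put $X=s/(1-s)=\omega r/v$. Since $\omega\ge9$, we have $X\ge7.2$. Also $\delta=X/(2p(1+\tau))\ge5X/16$. Therefore
$$\operatorname{logit}V-\operatorname{logit}v\le\log(1+X)-\frac{5X}{16}<-0.1.$$
Since $\sup v<1$ and $\sup v\le\sup V$, this forces $v\equiv0$. Then $u\equiv0$, because $\tau$ is finite. This contradicts $E(0,0)\ge\eta$. ∎

## Appendix F. Proof of Lemma 5

An interval of length $\sigma_\star/5$ has probability at most $0.08$ under the law of $y_i$. By the Glivenko–Cantelli theorem, w.h.p.
$$\inf_x\frac1N\sum_i\min\{y_i^2,(y_i-x)^2\}\ge\frac{\sigma_\star^2}{200}. \tag{F.1}$$

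*Contraction.* Let $\mathcal K$ be the set of statistics $\chi=N^{-1}\sum_i\varphi_i(1,y_i)$, with $\varphi\in[0,1]^N$, that lie within distance $\varepsilon_\star$ of $(p_\star,p_\star)$. This set is compact and convex. Let $g$ be the ordinary EM map on these statistics.

Take $\sigma_\star\le\varepsilon_\star/8$. On $\mathcal K$ we have, w.h.p., $|\hat x-1|\le C\varepsilon_\star$ and $\sigma_\star^2/200\le\hat\sigma^2\le C\varepsilon_\star$, where $C$ depends only on $p_\star$. Node $i$ contributes at most
$$CN^{-1}\varphi_i(1-\varphi_i)(1+y_i^2)\hat\sigma^{-4}$$
to the Jacobian of $g$, where $\varphi_i$ is now its updated weight.

If $|w_i|\le1/4$, then $|\varphi_i-a_i|\le Ce^{-1/(C\hat\sigma^2)}$. The remaining nodes contribute in total at most
$$C\sigma_\star^{-4}\,\mathbb E\left[(1+y^2)\mathbf 1_{|w|>1/4}\right]$$
w.h.p., and this tends to zero with $\sigma_\star$. Choose first $\varepsilon_\star$ and then $\sigma_1$ small. Then w.h.p. $g$ is $\frac12$-Lipschitz on $\mathcal K$, and its values are within $\varepsilon_\star/2$ of $(p_\star,p_\star)$. It thus has a unique fixed point $\hat\chi\in\mathcal K$.

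*Convergence of the network.* The inputs to the averages are bounded, and $\boldsymbol W$ is a strict contraction on vectors of mean zero. Since $\alpha_k\to0$, the disagreement between nodes tends to zero. This is Theorem 1 of [1].

Let $\bar\chi_k$ be the network mean of $(\langle\varphi\rangle,\langle\varphi y\rangle)$. By uniform continuity near $\mathcal K$, whenever $\bar\chi_{k-1}\in\mathcal K$,
$$\bar\chi_k=(1-\alpha_k)\bar\chi_{k-1}+\alpha_k\left[g(\bar\chi_{k-1})+o(1)\right].$$
Take $\eta_\star=\varepsilon_\star/8$. The hypothesis of the lemma and Cauchy–Schwarz put $\bar\chi_k$ in $\mathcal K$ infinitely often. By the last display it eventually stays there, and
$$\|\bar\chi_k-\hat\chi\|\le(1-\alpha_k/2)\|\bar\chi_{k-1}-\hat\chi\|+o(\alpha_k).$$
Since $\sum\alpha_k=\infty$, all nodes converge to the estimate determined by $\hat\chi$.

*Identification.* The average log-likelihood is at most $-\log\sigma-\sigma_\star^2/(400\sigma^2)$, by (F.1). So w.h.p. its maximization can be restricted to $\sigma$ in a fixed compact subset of $(0,\infty)$. Compactify the other parameters to $x\in[-\infty,\infty]$ and $p\in[0,1]$.

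The log-density is then upper semicontinuous and bounded above. Its expectation has the true parameter as unique maximizer, by identifiability of Gaussian mixtures. Under these conditions, Wald's theorem [19, Theorem 5.14] says that all maximizers converge in probability to the true parameter.

W.h.p., every maximizer is therefore an interior stationary point, hence an EM fixed point, whose statistic lies in $\mathcal K$. That statistic must be $\hat\chi$. ∎
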